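# Estimating the rate of matching pursuit: a sharp conditional hardness threshold in the overparametrized regime

Claude

*Autonomous unpublished manuscript*

## Abstract

On a least-squares problem with $n$ samples and $d>n$ features of full rank, the linear rate of matching pursuit is governed by a Łojasiewicz parameter, which is the value of a nonconvex problem. Moucer, Taylor and Bach proposed to estimate it by a semidefinite relaxation. We determine how far this estimate can be improved in the worst case.

The relaxation is always within a factor $(\sqrt{2\ln(d-n)}+4)^2$ of the true value. Conversely, unless NP has algorithms running in time $N^{O(\log\log N)}$, no deterministic polynomial-time algorithm achieves a factor $(2-\varepsilon)\ln(d-n)$, even when $d-n$ is a prescribed power of $n$. Under the same assumption, the worst-case number of iterations of matching pursuit at a fixed accuracy cannot be estimated within $(2-\varepsilon)\ln d$, and the width of a set of $D$ points cannot be estimated within $\sqrt{(2-\varepsilon)\ln D}$. The last bound raises the known hardness factor $(\ln D)^c$, for some $c>0$, to the optimal exponent $1/2$.

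## 1. Introduction

Consider the overparametrized linear regression problem
$$
\min_{\alpha\in\mathbb R^d}\ \Big\{F(\alpha)=\frac1{2n}\|P\alpha-y\|_2^2\Big\},\tag{1}
$$
where $P\in\mathbb R^{n\times d}$ has rank $n<d$ and columns (or atoms) $p_1,\dots,p_d$. Matching pursuit, that is, coordinate descent with the Gauss-Southwell rule, satisfies $F(\alpha_k)\leqslant(1-\mu/L)^kF(\alpha_0)$, with
$$
L=\frac1n\max_i\|p_i\|_2^2,\qquad \mu=\frac1n\min_{\|x\|_2=1}\|P^\top x\|_\infty^2 .\tag{2}
$$
These are the parameters $L_1^F$ and $\mu_{1,L}^F$ of Moucer et al. (2024). Their ratio also gives the rate of the "ultimate method" that these authors define for the LASSO. While $L$ is explicit, $\mu$ is not. To know the rate before running the method, Moucer et al. (2024, Section 2.2) therefore replace $\mu$ by the value $\tilde\mu$ of a semidefinite program (SDP).

The quality of this estimate depends on the regime. For underparametrized models, they show that the relaxation loses at most a factor $\pi/2$. For overparametrized models, they obtain only the inequality $\tilde\mu\leqslant\mu$. This leaves two questions. How does the loss grow once $d$ exceeds $n$? Could another efficient procedure give a better estimate?

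In this work, we answer both questions, including the leading constant.

- **An approximation guarantee.** For every $P$ of rank $n<d$, we have $\mu\leqslant(\sqrt{2\ln(d-n)}+4)^2\,\tilde\mu$ (Theorem 3). The loss is controlled by the number of excess features alone.
- **A matching lower bound.** Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, and fix $\varepsilon\in(0,1)$ and a rational $\nu>0$. No deterministic polynomial-time algorithm estimates $\mu$ within $(2-\varepsilon)\ln(d-n)$ on matrices with $d-n=\lceil n^\nu\rceil$ (Theorem 9).
- **The actual behavior of the method.** Under the same assumption, and for atoms of unit norm, the worst-case number of iterations needed to reach a fixed relative accuracy cannot be estimated within $(2-\varepsilon)\ln d$ (Theorem 13). The obstruction thus applies to any analysis of matching pursuit, whether or not it uses $\mu$.

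The main idea is to encode a Boolean formula as a contraction with entries of both signs. Its tensor powers are still contractions, and their entries are dominated by those of a repeated two-player game. For formulas that are far from satisfiable, this forces every fixed vector to be spread out after only logarithmically many repetitions. The instance is then so small that almost all of $\ln d$ can be spent on atoms that detect spread-out vectors, which gives the constant $2$.

### 1.1 Prior works

**Rates of matching pursuit.** Linear convergence in finite dimension goes back to Mallat and Zhang (1993). The parameter $\mu$ appears as a Łojasiewicz constant in Karimi et al. (2016), and as a minimal directional width in Locatello et al. (2017). Geometrically, $\sqrt{n\mu}$ is the inradius, or half the width, of $\mathrm{conv}(\pm p_i)$.

**Semidefinite relaxations.** In the underparametrized regime, one maximizes a convex quadratic over a cube. The SDP solves this problem within $\pi/2$ (Nesterov, 1998), and doing better is NP-hard (Briët et al., 2017). In the overparametrized regime, the cube becomes an intersection of $d$ centered slabs. Nemirovski et al. (1999) proved a ratio $2\ln(2d)$ for this problem, and showed that the relaxation can lose a logarithmic factor. Theorem 3 replaces $d$ by $d-n$. Its proof is a quantitative argument in the spirit of the theorem of Kislyakov (1976) and Pisier (1978) on quotients of $L_1$ by reflexive subspaces.

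**Hardness of approximation.** Computing the width of a point set is NP-hard (Gritzmann and Klee, 1993), and so is approximating it within any constant (Brieden, 2002). The closest result to ours, and the strongest that we know of, is due to Varadarajan et al. (2007). They exclude a factor $(\ln D)^c$ for $D$ points and some $c>0$, assuming that NP has no quasi-polynomial algorithms. We obtain the exponent $1/2$ under a weaker assumption.

When $\|\cdot\|_\infty$ in (2) is replaced by $\|\cdot\|_p$ for a fixed $p>2$, the optimal constant factor is known (Deshpande et al., 2011; Guruswami et al., 2016). From Guruswami et al. (2016) and Briët et al. (2017), we borrow the plan of separating sparse blocks from spread-out blocks and testing the blocks against sign vectors. Their reductions use the smooth label cover of Khot (2002), whose size is $N^{\mathrm{poly}(1/\delta)}$ for a spreading parameter $\delta$. We need $1/\delta$ to be a power of $\ln d$, for which this size is too large. Lemma 6 achieves size $N^{O(\log(1/\delta))}$.

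### 1.2 Assumptions

**Geometry.** Throughout, $P$ has full row rank. It is convenient to invert the parameters:
$$
\rho(P)=\max\{\|x\|_2^2:\ \|P^\top x\|_\infty\leqslant1\}=\frac1{n\mu},\tag{3}
$$
$$
\tilde\rho(P)=\max\{\mathrm{Tr}X:\ X\succcurlyeq0,\ p_i^\top Xp_i\leqslant1\text{ for all }i\}=\frac1{n\tilde\mu}.\tag{4}
$$
Problem (4) is the relaxation of Moucer et al. (2024), after the change of variable $X=PZP^\top$. Taking $X=xx^\top$ shows that $\rho\leqslant\tilde\rho$. The gauge $\gamma_P(x)=\min\{\|\alpha\|_1:P\alpha=x\}$ is a norm, whose dual norm is $\|P^\top\cdot\|_\infty$.

**Computation.** Algorithms are deterministic and have rational inputs. An algorithm *estimates* a positive quantity *within a factor* $C$ if it returns an interval $[a,b]$ that contains it, with $b\leqslant Ca$. Estimating $\mu$, $\mu/L$ or $\rho$ is thus the same task. Our lower bounds use the hypothesis under which Feige (1998) established the threshold for set cover.

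**Assumption A.** $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

Assumption A implies $\mathrm P\neq\mathrm{NP}$, and follows from the exponential time hypothesis (ETH). Section 2 does not use it.

## 2. A transition phase for the semidefinite relaxation

In this section, we bound $\tilde\rho/\rho$ in terms of the excess dimension $s=d-n=\dim\mathrm{Ker}(P)$. We then check that the leading constant is attained on Gaussian data. Let us first record what duality says about (3) and (4).

**Lemma 1.**

(a) For all $x$, we have $\gamma_P(x)\leqslant\sqrt\rho\,\|x\|_2$, with equality at any maximizer $x_\star$ of (3).

(b) There exist a maximizer $X$ of (4) and $\eta\in\mathbb R_+^d$ such that $\sum_i\eta_i=\tilde\rho$, $P\,\mathrm{Diag}(\eta)P^\top X=X$, and $p_i^\top Xp_i=1$ whenever $\eta_i>0$.

*Proof.* For (a), write $\gamma_P(x)=\max\{\langle u,x\rangle:\|P^\top u\|_\infty\leqslant1\}$ and apply the Cauchy-Schwarz inequality. For $x=x_\star$, take $u=x_\star$.

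For (b), the dual of (4) minimizes $\sum_i\eta_i$ subject to $\eta\geqslant0$ and $P\,\mathrm{Diag}(\eta)P^\top\succcurlyeq I$. Both problems are strictly feasible, so both attain the common optimal value. The last two claims are complementary slackness. ∎

### 2.1 An approximation guarantee in the excess dimension

The usual rounding draws a Gaussian vector with covariance $X$ and rescales it until all $d$ constraints hold. We clip its correlations with the atoms instead. The clipping error only has to be tested against $\mathrm{Ker}(P)$, and the next lemma shows that this costs $s$ coordinates in place of $d$.

**Lemma 2** (after Lewis, 1978). Let $E\subset\mathbb R^d$ be a subspace of dimension $s$. There exists $\lambda\in\mathbb R_+^d$ with $\sum_i\lambda_i=s$ such that, for all $u\in\mathbb R^d$ and $w\in E$,
$$
|\langle u,w\rangle|\leqslant\Big(\sum_i\lambda_iu_i^2\Big)^{1/2}\|w\|_1 .
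$$

*Proof.* Lewis' theorem states that $E$ is the range of a $d\times s$ matrix $U$ whose nonzero rows $U_i$ satisfy $\sum_iU_iU_i^\top/\|U_i\|_2=I_s$. Set $\lambda_i=\|U_i\|_2$. Taking the trace gives $\sum_i\lambda_i=s$. For $w=Uc$, we have $|w_i|\leqslant\lambda_i\|c\|_2$, and therefore
$$
\|c\|_2^2=\sum_{\lambda_i>0}\frac{w_i^2}{\lambda_i}\leqslant\|c\|_2\|w\|_1 .
$$
Hence $\sum_{\lambda_i>0}w_i^2/\lambda_i\leqslant\|w\|_1^2$, and the Cauchy-Schwarz inequality concludes. ∎

**Theorem 3.** Let $P\in\mathbb R^{n\times d}$ have rank $n<d$. Then
$$
\tilde\mu\leqslant\mu\leqslant\big(\sqrt{2\ln(d-n)}+4\big)^2\,\tilde\mu .
$$

*Proof.* Take $X$ and $\eta$ from Lemma 1. Let $g\sim\mathcal N(0,X)$ and $z=P^\top g$. Each $z_i$ is a centered Gaussian variable with variance at most $1$, and exactly $1$ if $\eta_i>0$.

We compare two representations of $g$. Let $\alpha$ satisfy $P\alpha=g$ and $\|\alpha\|_1=\gamma_P(g)$, chosen with least Euclidean norm so that it is measurable. Let $\beta=\mathrm{Diag}(\eta)z$. Since $g$ lies almost surely in the range of $X$, Lemma 1(b) gives $P\beta=g$. Thus $w=\alpha-\beta\in\mathrm{Ker}(P)$, and $\langle z,w\rangle=0$. By Lemma 1 and Minkowski's inequality,
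$$
(\mathbb E\|\alpha\|_1^2)^{1/2}\leqslant\sqrt{\rho\tilde\rho},\qquad(\mathbb E\|\beta\|_1^2)^{1/2}\leqslant\tilde\rho,\qquad(\mathbb E\|w\|_1^2)^{1/2}\leqslant2\tilde\rho .
$$
Let $T=\sqrt{2\ln s}+2$, and let $\bar z$ be the vector $z$ with its entries clipped to $[-T,T]$. Then
$$
T\|\alpha\|_1\geqslant\langle\bar z,\alpha\rangle=\langle\bar z,\beta\rangle-\langle z-\bar z,w\rangle .\tag{5}
$$
Let $G$ be a standard Gaussian variable, with density $\varphi$. Our choice of $T$ ensures $s\,\varphi(T)\leqslant\varphi(2)\leqslant1/16$. Gaussian integration by parts gives
$$
\mathbb E\langle\bar z,\beta\rangle=\tilde\rho\;\mathbb P(|G|\leqslant T)\geqslant\tilde\rho\Big(1-\frac{2\varphi(T)}T\Big)\geqslant\tilde\rho\Big(1-\frac1{8T}\Big).
$$
For the clipping error, we have
$$
\mathbb E(z_i-\bar z_i)^2\leqslant\mathbb E(|G|-T)_+^2\leqslant2\varphi(T)\int_0^\infty u^2e^{-Tu}\,du=\frac{4\varphi(T)}{T^3}.
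$$
Lemma 2 with $E=\mathrm{Ker}(P)$, followed by the Cauchy-Schwarz inequality, yields
$$
\mathbb E|\langle z-\bar z,w\rangle|\leqslant\Big(\frac{4s\,\varphi(T)}{T^3}\Big)^{1/2}\,2\tilde\rho\leqslant\frac{\tilde\rho}{T^{3/2}}\leqslant\frac{\tilde\rho}{\sqrt2\,T}.
$$
Taking expectations in (5), we obtain $T\sqrt{\rho\tilde\rho}\geqslant\tilde\rho\,(1-1/T)$. Since $T\geqslant2$, it follows that $\sqrt{\tilde\rho/\rho}\leqslant T^2/(T-1)\leqslant T+2$. ∎

By Theorem 3, the constant-factor guarantee of the underparametrized regime extends to any bounded number of excess features. Beyond that, the loss is at most $(2+o(1))\ln(d-n)$.

### 2.2 The gap on Gaussian data

The order of the inradius of a Gaussian polytope is classical (Gluskin, 1989). We include the short argument that gives the constant.

**Proposition 4.** Let $P$ have independent standard Gaussian entries, with $d/n\to\infty$ and $\ln d=o(n)$. For every $\varepsilon\in(0,1)$, with probability tending to one,
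$$
n\mu\geqslant(2-\varepsilon)\ln(d/n)\qquad\text{and}\qquad n\tilde\mu\leqslant L\leqslant1+\varepsilon .
$$

*Proof.* The matrix $X=I/(nL)$ is feasible in (4), so that $n\tilde\mu\leqslant L$. Chi-squared concentration and a union bound give $L\to1$ in probability.

Let $T^2=(2-\varepsilon)\ln(d/n)$ and $q=\mathbb P(G\geqslant T)$. By Blumer et al. (1989), there is an absolute constant $C$ such that $C(n/q)\ln(2/q)$ independent samples meet every half-space of probability at least $q$, with probability at least $1-e^{-n}$. This number of samples is $n(d/n)^{1-\varepsilon/2+o(1)}$, which is eventually smaller than $d$. On that event, every unit vector $x$ satisfies $\langle p_i,x\rangle\geqslant T$ for some $i$. ∎

When $\ln n=o(\ln d)$ as well, the ratio $\mu/\tilde\mu$ is therefore $(2+o(1))\ln(d-n)$, so the constant in Theorem 3 is exact.

Proposition 4 also calls for a correction to Moucer et al. (2024, Appendix C.2). The inequality $\mu\leqslant L/n$ stated there comes from exchanging a maximum with an infimum over the sphere. It holds for $\tilde\mu$, but not for $\mu$: three unit vectors at angles of $60^\circ$ in the plane give $\mu=3/8$ and $L/n=1/4$. Their concentration around $1/n$ thus describes the relaxation, while the true guarantee keeps improving as features are added.

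## 3. A matching lower bound for all polynomial-time estimates

Proposition 4 concerns one relaxation. We now show that, under Assumption A, every polynomial-time procedure loses as much. The hard dictionary acts on vectors divided into blocks, and has two kinds of atoms. The first kind forces most blocks to be spread out, unless a given formula is satisfiable. The second kind allows a sparse block to have squared norm $1$, but limits a spread-out block to about $1/(2\ln d)$.

### 3.1 A contraction associated with a formula

We call a 3-CNF formula *regular* if each clause has three distinct variables and each variable occurs in exactly five clauses.

In the *$j$-fold game* of such a formula, we draw $j$ independent uniform clauses, and a uniform variable in each. The first player sees the clauses and returns a satisfying assignment for each. The second player sees the variables and returns a bit for each. They win if their answers agree on all $j$ variables. Private randomness does not increase their best winning probability. We use the following consequence of the PCP theorem and of the parallel repetition theorem.

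**Theorem 5** (Arora et al., 1998; Raz, 1998; see Feige, 1998, Section 2). There is an absolute constant $\theta\in(0,1)$ such that every language in NP reduces in polynomial time to distinguishing two kinds of regular formulas:

- *Yes:* the formula is satisfiable.
- *No:* for every $j\geqslant0$, no strategy wins the $j$-fold game with probability above $\theta^j$.

Fix a regular formula, with a set $\mathcal C$ of $N$ clauses. We index $\mathbb R^{7N}$ by the pairs $(c,a)$, where $a$ is one of the seven assignments satisfying the clause $c$. With $z$ ranging over variables, define the symmetric matrices
$$
D_{(c,a),(c',a')}=\frac{\mathbf 1_{c=c'}}3\sum_{z\in c}\mathbf 1_{a(z)=a'(z)},\qquad
W_{(c,a),(c',a')}=\frac1{15}\sum_{z\in c\cap c'}\mathbf 1_{a(z)=a'(z)},
$$
$$
M=I-\tfrac14(D-W).
$$
The matrix $60M$ has integer entries. For $R\geqslant1$, the tensor power $M^{\otimes R}$ acts on vectors $x=(x_v)_{v\in\mathcal C^R}$, whose blocks $x_v$ belong to $\mathbb R^\ell$ with $\ell=7^R$. We call $u$ a *signed labeling* if each block $u_v$ is a canonical basis vector or its opposite.

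**Lemma 6.** Let $\omega=(3+\theta)/4<1$.

(a) In the Yes case, some signed labeling $u$ satisfies $M^{\otimes R}u=u$.

(b) In the No case, every signed labeling $u$ satisfies $\|M^{\otimes R}u\|_2^2\leqslant\omega^RN^R$.

*Proof.* For $x\in\mathbb R^{7N}$ and $z\in c$, let $x_{c,z}\in\mathbb R^2$ be the marginal defined by $x_{c,z}(b)=\sum_{a:a(z)=b}x_{(c,a)}$. Then
$$
x^\top Dx=\frac13\sum_z\sum_{c\ni z}\|x_{c,z}\|_2^2,\qquad x^\top Wx=\frac1{15}\sum_z\Big\|\sum_{c\ni z}x_{c,z}\Big\|_2^2 .
$$
Each variable lies in five clauses, and each entry of a marginal is a sum of at most four terms. The Cauchy-Schwarz inequality thus gives $0\preccurlyeq W\preccurlyeq D\preccurlyeq4I$. Hence $0\preccurlyeq M\preccurlyeq I$, and the same holds for $M^{\otimes R}$.

(a) Let $x$ be the indicator vector of the restrictions of a satisfying assignment to the clauses. Its marginals $x_{c,z}$ do not depend on $c$, so $x^\top(D-W)x=0$. Since $D-W\succcurlyeq0$, we get $Mx=x$. Take $u=x^{\otimes R}$.

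(b) The matrix $I-D/4$ is block diagonal. Its diagonal entries equal $3/4$, and its other entries lie in $[-1/4,0]$. Consequently,
$$
|M_{(c,a),(c',a')}|\leqslant\tfrac34\,\mathbf 1_{c=c'}+\tfrac14\,W_{(c,a),(c',a')} .\tag{6}
$$
Let $(a_1(v),\dots,a_R(v))$ be the index of the nonzero entry of $u_v$. We apply (6) to each factor of the tensor power and expand the product:
$$
\|M^{\otimes R}u\|_2^2\leqslant u^\top M^{\otimes R}u\leqslant N^R\sum_{J\subset\{1,\dots,R\}}\Big(\frac34\Big)^{R-|J|}\Big(\frac14\Big)^{|J|}\pi_J .\tag{7}
$$
Here $\pi_J$ is the success probability of the following experiment. Draw $v\in\mathcal C^R$ uniformly. For $i\notin J$, set $v_i'=v_i$. For $i\in J$, draw a uniform variable $z_i\in v_i$, and then a uniform clause $v_i'\ni z_i$. The experiment succeeds if $a_i(v)$ and $a_i(v')$ agree on $z_i$ for all $i\in J$.

Conditionally on $(v_i)_{i\notin J}$, this is a strategy for the $|J|$-fold game. The first player knows $v$ and answers $(a_i(v))_{i\in J}$. The second player draws $v'$ privately from $(z_i)_{i\in J}$ and answers the bits $a_i(v')(z_i)$. Thus $\pi_J\leqslant\theta^{|J|}$, and the sum in (7) is at most $\omega^R$. ∎

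Games in which many coordinates are left unchanged appear in Khot (2002), and games are treated as linear operators by Dinur and Steurer (2014). What matters here is the role of the negative entries of $M$. They make $M$ a contraction that fixes satisfying assignments, and they cost nothing in (6).

### 3.2 A small family of sign vectors

Among $e^t$ random sign vectors, the best correlation with a sufficiently spread-out unit vector is about $\sqrt{2t}$. The correlation with a basis vector is only $1$. Litvak et al. (2005) prove uniform statements of this type, up to constants. We need the exact constant and a deterministic construction. For a list $\Omega$ of vectors, write $\|x\|_\Omega=\max_{\xi\in\Omega}|\langle\xi,x\rangle|$.

**Lemma 7.** For every $\varepsilon\in(0,1)$, there are integers $B,C\geqslant2$ with the following property. Given $\ell\geqslant2$ and a power of two $m\geqslant2$, one can compute, in time polynomial in $\ell$ and $B^m$, a list $\Omega$ of vectors of $\{-1,1\}^\ell$ such that $B^m\leqslant|\Omega|\leqslant(\ell m)^CB^m$ and, for all $x\in\mathbb R^\ell$,
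$$
\|x\|_2\leqslant\|x\|_\Omega,\qquad\|x\|_2\leqslant\frac{\|x\|_\Omega}{\sqrt{(2-\varepsilon)\,m\ln B}}+C\sqrt m\,\|x\|_\infty .\tag{8}
$$
The list may contain repetitions, which are counted in $|\Omega|$.

*Proof.* See Appendix A. ∎

### 3.3 The hard dictionary

Fix $\varepsilon\in(0,1)$. We apply Lemma 7 with $\varepsilon/2$ and $\ell=7^R$, and set $T^2=(2-\varepsilon/2)\,m\ln B$. Let $P_0$ be the integer matrix with $n_0=(7N)^R$ rows whose columns are:

- the $n_0$ columns of $60^R(I-M^{\otimes R})$;
- for each $v\in\mathcal C^R$ and $\xi\in\Omega$, the vector equal to $\xi$ on block $v$ and to zero elsewhere.

By the first inequality in (8), $P_0$ has full row rank. Its excess dimension is $s_0=N^R|\Omega|$.

**Proposition 8.** In the Yes case, $\rho(P_0)\geqslant N^R$. In the No case,
$$
\rho(P_0)\leqslant N^R\Big(\frac1T+C\sqrt{2m}\;\omega^{R/4}\Big)^2 .
$$

*Proof.* In the Yes case, the signed labeling of Lemma 6(a) is orthogonal to the atoms of the first kind. Its correlation with every other atom is $\pm1$, and its squared norm is $N^R$.

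In the No case, let $\|P_0^\top x\|_\infty\leqslant1$. By (8), every block satisfies $\|x_v\|_\infty\leqslant\|x_v\|_2\leqslant1$, so that $\|x\|_2^2\leqslant N^R$. Let $u$ be the signed labeling that selects an entry of largest absolute value in each block of $x$, with its sign. By Lemma 6(b),
$$
\sum_v\|x_v\|_\infty=\langle M^{\otimes R}u,x\rangle+\langle u,(I-M^{\otimes R})x\rangle\leqslant N^R\omega^{R/2}+N^R60^{-R}\leqslant2N^R\omega^{R/2}.
$$
The same bound holds for $\sum_v\|x_v\|_\infty^2$, since each $\|x_v\|_\infty\leqslant1$. The second inequality in (8) gives $\|x_v\|_2\leqslant1/T+C\sqrt m\,\|x_v\|_\infty$. We conclude by Minkowski's inequality over the blocks. ∎

The error term in Proposition 8 is negligible as soon as $R$ is a large multiple of $\ln m$. We may therefore take $m$ much larger than $\ln n_0=R\ln(7N)$, which makes $T^2$ close to $2\ln s_0$.

**Theorem 9.** Fix $\varepsilon\in(0,1)$ and a rational $\nu>0$. Under Assumption A, no polynomial-time algorithm estimates $\mu$ within a factor $(2-\varepsilon)\ln(d-n)$ on all sufficiently large integer matrices of rank $n$ with $d-n=\lceil n^\nu\rceil$. Under ETH, there is $c>0$, depending on $\varepsilon$ and $\nu$, such that no algorithm does so in time $\exp(d^{\,c/\ln\ln d})$ times a polynomial in the input size.

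*Proof.* Take a formula from Theorem 5. We may assume that $N$ is large, and asymptotic notation refers to $N\to\infty$.

*Parameters.* Let $\Lambda$ be a large constant, depending on $\varepsilon$ and $\nu$. Let $m$ be the smallest power of two above $\Lambda\ln N\ln\ln N$, and let $R=\lceil8\ln m/\ln(1/\omega)\rceil$. Then $\omega^{R/4}\leqslant m^{-2}$, so the bound of Proposition 8 in the No case is $(1+o(1))N^R/T^2$.

For large $N$, we have $\ln m\leqslant2\ln\ln N$. Hence $\ln n_0\leqslant c_0m/\Lambda$, where $c_0$ is an absolute constant. Since $\ln(\ell m)=o(m)$, we obtain
$$
m\ln B\leqslant\ln s_0\leqslant m\ln B+\frac{c_0m}\Lambda+o(m).\tag{9}
$$

*Dimensions.* Let $n=\lceil s_0^{1/\nu}\rceil$ and $s=\lceil n^\nu\rceil$. Then $s\geqslant s_0$ and $\ln s=\ln s_0+O(1)$. By (9), we have $n\geqslant n_0$ as soon as $\Lambda\geqslant c_0\nu/\ln B$. Form the block diagonal matrix with blocks $P_0$ and $nI_{n-n_0}$, and append $s-s_0$ copies of its first column. The resulting matrix $P$ has rank $n$ and $d=n+s$ columns. Moreover, $\rho(P)=\rho(P_0)+(n-n_0)/n^2$.

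*Gap.* In the Yes case, $\rho(P)\geqslant N^R$. In the No case, $\rho(P)\leqslant(1+o(1))N^R/T^2$, because $N^R/T^2\to\infty$. By (9),
$$
\frac{T^2}{\ln s}\geqslant\frac{2-\varepsilon/2}{1+c_0/(\Lambda\ln B)}-o(1).
$$
For $\Lambda$ large enough, and then $N$ large enough, the No case thus gives
$$
\rho(P)<\frac{N^R}{(2-\varepsilon)\ln s}.
$$
An estimate within a factor $(2-\varepsilon)\ln s$ separates the two cases, by comparing the upper end of the interval with $N^R$.

*Running time.* The matrix $P$ is built in time $e^{O(m)}=N^{O(\ln\ln N)}$, which proves the first claim. For the second claim, note that $\ln d/\ln\ln d=O(\ln N)$. A 3-SAT instance with $N'$ variables gives $N\leqslant\mathrm{poly}(N')$. For small $c$, we would therefore decide it in time $\exp(O(\sqrt{N'}))$, contrary to ETH. ∎

The SDP (4) can be solved to any fixed relative accuracy in polynomial time. Under Assumption A, Theorems 3 and 9 thus show that its worst-case ratio is optimal up to a factor $1+o(1)$, whenever $d-n$ is a fixed power of $n$. This covers models that are barely overparametrized, with $d/n\to1$.

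The theorem has a direct geometric consequence. Recall that the width of a set is the least distance between two parallel hyperplanes that enclose it.

**Corollary 10.** Fix $\varepsilon\in(0,1)$. Under Assumption A, no polynomial-time algorithm estimates the width of $D$ rational points within a factor $\sqrt{(2-\varepsilon)\ln D}$ for all large $D$, when the dimension is part of the input.

*Proof.* The width of $\{\pm p_i\}$ is $2\rho(P)^{-1/2}$. Apply Theorem 9 with $\varepsilon/2$ and $\nu=1$, for which $2n\leqslant D\leqslant4n$ and $d-n=n$. ∎

This matches, up to a constant, the known $O(\sqrt{\ln D})$ approximation (Nemirovski et al., 1999; Varadarajan et al., 2007).

### 3.4 The number of iterations of matching pursuit

The parameter $\mu$ describes the worst single step. One could hope that the behavior of the method over many steps is easier to predict. Let us assume that the atoms have unit norm. The residual $r_k=y-P\alpha_k$ of matching pursuit started from zero then satisfies
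$$
r_0=y,\qquad r_{k+1}=r_k-\langle p_{i_k},r_k\rangle p_{i_k},\qquad i_k\in\arg\max_i|\langle p_i,r_k\rangle| .
$$
With $g_k=\|P^\top r_k\|_\infty$, we have $\|r_{k+1}\|_2^2=\|r_k\|_2^2-g_k^2$. Fix any rule for breaking ties. For $\delta\in(0,1)$, let $K_\delta(P)$ be the least $k$ such that $F(\alpha_k)\leqslant\delta F(0)$ for all $y$. This is the worst-case version of the iteration counts plotted by Moucer et al. (2024, Section 2.3).

**Lemma 11.** For atoms of unit norm, $(1-\sqrt\delta)^2\rho\leqslant K_\delta(P)\leqslant\lceil\rho\ln(1/\delta)\rceil$.

*Proof.* The upper bound follows from $g_k^2\geqslant\|r_k\|_2^2/\rho$. For the lower bound, take $y=x_\star$ and $K=K_\delta(P)$. Since $\sum_kg_k^2\leqslant\|x_\star\|_2^2=\rho$,
$$
\sqrt\delta\,\rho\geqslant\langle x_\star,r_K\rangle\geqslant\rho-\sum_{k<K}g_k\geqslant\rho-\sqrt{K\rho}.\qquad∎
$$

For fixed $\delta$, the SDP therefore estimates $K_\delta$ within a factor $O(\ln d)$. To transfer Theorem 9 without losing a constant, we use dictionaries on which the method zigzags and its iteration count can be computed almost exactly.

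**Lemma 12.** Fix $\delta\in(0,1)$. Let $A\in\mathbb R^{n\times d}$ have rank $n$ and columns satisfying $\|A_i\|_2\leqslant\zeta$, with $\zeta$ small enough. Let $Q$ be the matrix whose $2d$ columns are the unit vectors $(A_i,\pm c_i)\in\mathbb R^{n+1}$, where $c_i=(1-\|A_i\|_2^2)^{1/2}$. Then, with constants depending only on $\delta$,
$$
\rho(Q)=(1+O(\zeta^2))\,\rho(A),\qquad K_\delta(Q)=(1+O(\zeta^2))\,\frac{\rho(A)}4\ln\frac1\delta .
$$

*Proof.* See Appendix B. ∎

**Theorem 13.** Fix $\varepsilon,\delta\in(0,1)$. Under Assumption A, neither $\mu$ nor $K_\delta$ can be estimated in polynomial time within a factor $(2-\varepsilon)\ln d$ on all sufficiently large full-rank dictionaries of $d$ rational unit vectors.

*Proof.* Take the matrix $P$ of Theorem 9, with $\varepsilon/2$ and $\nu=1$. Let $\tau=1/(2n\max_i\|p_i\|_1)$, and set
$$
A_i=\frac{2\tau p_i}{1+\tau^2\|p_i\|_2^2},\qquad\text{so that}\qquad c_i=\frac{1-\tau^2\|p_i\|_2^2}{1+\tau^2\|p_i\|_2^2}.
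$$
The matrix $Q$ of Lemma 12 is rational and has $4n$ columns. We have $\|A_i\|_2\leqslant1/n$ and $4\tau^2\rho(A)=(1+O(n^{-2}))\rho(P)$. Both $\rho(Q)$ and $K_\delta(Q)$ are thus known multiples of $(1+o(1))\rho(P)$. For large $n$, estimating either of them within $(2-\varepsilon)\ln(4n)$ would estimate $\rho(P)$ within $(2-\varepsilon/2)\ln n$, which contradicts Theorem 9. ∎

## Conclusion and future works

We have identified how accurately the rate of matching pursuit can be computed in advance for overparametrized least-squares. The semidefinite estimate loses at most $(2+o(1))\ln(d-n)$. Under Assumption A, no polynomial-time estimate has a better leading constant when $d-n$ is a fixed power of $n$. A factor $(2-\varepsilon)\ln d$ is also out of reach for the worst-case number of iterations at a fixed accuracy. Better a priori estimates therefore require additional structure on the data.

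Several questions remain. Weakening Assumption A to $\mathrm P\neq\mathrm{NP}$ would require a substitute of polynomial size for the $O(\log\log N)$ tensor powers in Lemma 6. Our hardness results concern worst-case matrices, and we do not know whether the value in Proposition 4 can be certified efficiently on Gaussian data. Finally, Theorem 3 is sharp only as $d-n$ grows, and the exact loss for a fixed number of excess features is unknown.

## Appendix

Appendix A constructs the sign vectors used in Section 3.2. Appendix B computes the iteration count used in Section 3.4.

## A. The family of sign vectors: proof for Lemma 7

We hash the coordinates into $m$ buckets with random signs, as in the sketch of Charikar et al. (2004). Each bucket then chooses the best of $B$ sign patterns.

**Choice of the constants.** For independent standard Gaussian variables, $\mathbb E\max_{j\leqslant B}G_j\sim\sqrt{2\ln B}$ as $B\to\infty$. Fix $B$ such that $\mathbb E\max_{j\leqslant B}G_j>\sqrt{(2-\varepsilon)\ln B}$.

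We claim that there are an integer $q\geqslant2$ and $\tau\in(0,1]$ with the following property. Let $Y=\sum_aY_a$ be a finite sum of $q$-wise independent centered random vectors of $\mathbb R^B$, with $\mathrm{Cov}(Y)=I_B$ and $\|Y_a\|_\infty\leqslant\tau$. Then
$$
\mathbb E\max_{j\leqslant B}Y^{(j)}\geqslant\sqrt{(2-\varepsilon)\ln B}.\tag{10}
$$

Otherwise, there is a sequence of counterexamples with $q\to\infty$ and $\tau\to0$. Replace their summands by fully independent ones with the same laws. The new sums converge in law to $\mathcal N(0,I_B)$, by Lindeberg's theorem. Bernstein's inequality bounds their tails uniformly, so all their mixed moments converge as well.

The original sums have the same mixed moments up to order $q$. By the method of moments, they also converge in law to $\mathcal N(0,I_B)$. Since $\mathbb E\|Y\|_2^2=B$, their maxima are uniformly integrable. The left side of (10) then tends to $\mathbb E\max_jG_j$, a contradiction.

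**Construction.** Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(\ell,m2^B)$ elements. A *seed* is a polynomial over $\mathbb F$ of degree less than $q$. We evaluate it at $\ell$ fixed distinct points and keep $\log_2m+B$ bits of each value. This gives pairs
$$
(h(a),\sigma(a))\in\{1,\dots,m\}\times\{-1,1\}^B,\qquad a=1,\dots,\ell,
$$
which are uniform and $q$-wise independent when the seed is uniform.

For each seed and each $(j_1,\dots,j_m)\in\{1,\dots,B\}^m$, we put in $\Omega$ the vector $\xi$ defined by $\xi_a=\sigma(a)_{j_{h(a)}}$. There are at most $(2^{B+1}\ell m)^q$ seeds. The bounds on $|\Omega|$ and on the running time follow, for a large enough integer $C\geqslant1/\tau$.

**The two inequalities.** For $j_1=\dots=j_m=1$, pairwise independence gives $\mathbb E\langle\xi,x\rangle^2=\|x\|_2^2$. This proves the first inequality in (8).

For the second inequality, assume $\|x\|_2=1$. If $\sqrt m\,\|x\|_\infty>\tau$, it holds because $C\geqslant1/\tau$. Otherwise, for each bucket $i$, the vector
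$$
Z_i=\sqrt m\sum_ax_a\,\mathbf 1_{h(a)=i}\,\sigma(a)\in\mathbb R^B
$$
satisfies the hypotheses of (10). Maximizing over $j_1,\dots,j_m$ separately and averaging over the seed, we obtain
$$
\|x\|_\Omega\geqslant\frac1{\sqrt m}\sum_{i=1}^m\mathbb E\max_{j\leqslant B}Z_i^{(j)}\geqslant\sqrt{(2-\varepsilon)\,m\ln B}.\qquad∎
$$

## B. The iteration count on lifted dictionaries: proof for Lemma 12

Write $\rho=\rho(A)$ and $c=\sqrt{1-\zeta^2}$. Then $\rho\geqslant\zeta^{-2}$ and $c\leqslant c_i\leqslant1$. For $(x,t)\in\mathbb R^n\times\mathbb R$,
$$
\|Q^\top(x,t)\|_\infty=\max_i\big(|\langle A_i,x\rangle|+c_i|t|\big).
$$
Hence $\rho\leqslant\rho(Q)\leqslant\rho+c^{-2}$, which is the first claim.

**The zigzag.** Write $r_k=(x_k,t_k)$ and $h_k=\|A^\top x_k\|_\infty\leqslant\zeta\|x_k\|_2$. The selected correlation $g_k$ satisfies
$$
h_k+c|t_k|\leqslant g_k\leqslant h_k+|t_k| .
$$
If $i$ is the selected index, then $x_{k+1}=x_k\pm g_kA_i$ and $|t_{k+1}|=\big|g_kc_i-|t_k|\big|$. The new residual is orthogonal to the selected atom, so $|t_{k+1}|\leqslant h_{k+1}/c$ always holds. Moreover, whenever $|t_k|\leqslant h_k/c$,
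$$
|t_{k+1}|\geqslant c\,h_k-\zeta^2|t_k|\geqslant(1-O(\zeta^2))h_k,\qquad h_{k+1}\leqslant h_k+\zeta^2g_k\leqslant(1+O(\zeta^2))h_k .
$$
It follows that $|t_k|=(1+O(\zeta^2))h_k$ for all $k\geqslant2$, and for all $k\geqslant0$ if $|t_0|=h_0$. For these indices,
$$
g_k=(2+O(\zeta^2))\,h_k,\qquad\|r_k\|_2^2=(1+O(\zeta^2))\,\|x_k\|_2^2 .\tag{11}
$$

**Upper bound.** Since $h_k^2\geqslant\|x_k\|_2^2/\rho$, (11) gives, for all $y$ and all $k\geqslant2$,
$$
\|r_{k+1}\|_2^2\leqslant\Big(1-\frac{4-O(\zeta^2)}\rho\Big)\|r_k\|_2^2 .
$$
Thus $K_\delta(Q)\leqslant3+(1+O(\zeta^2))\frac\rho4\ln\frac1\delta$. The additive term is absorbed because $\rho\geqslant\zeta^{-2}$.

**Lower bound.** Let $x_0$ be a maximizer of (3) for $A$, and let $t_0=h_0$, so that (11) holds for all $k$. Define
$$
\Gamma_k=\gamma_A(x_k),\qquad a_k=\frac{g_k}{\Gamma_k},\qquad e_k=\frac{g_k^2}{\|r_k\|_2^2},\qquad\lambda_k=\ln\frac{\|r_0\|_2^2}{\|r_k\|_2^2}.
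$$
By (11), $e_k=O(\zeta^2)$, so the residuals never vanish and these quantities are well defined. We have $\lambda_k=-\sum_{j<k}\ln(1-e_j)\geqslant\sum_{j<k}e_j$. Let $K$ be the first index with $\lambda_K\geqslant\ln(1/\delta)$. Then $K\leqslant K_\delta(Q)$ and $\lambda_K=\ln(1/\delta)+O(\zeta^2)$.

We first show that the ratio $\Gamma_k/\|r_k\|_2$ stays close to its initial value. Duality gives $\|x_k\|_2^2\leqslant\Gamma_kh_k$, and (11) then yields
$$
a_k\leqslant\frac{g_kh_k}{\|x_k\|_2^2}=\Big(\frac12+O(\zeta^2)\Big)e_k .
$$
The triangle inequality gives $\Gamma_{k+1}\geqslant(1-a_k)\Gamma_k$. Therefore, for $k\leqslant K$,
$$
\ln\frac{\Gamma_0}{\Gamma_k}\leqslant(1+O(\zeta^2))\sum_{j<k}a_j\leqslant\frac{\lambda_k}2+O(\zeta^2).\tag{12}
$$
By Lemma 1(a), $\Gamma_0=\sqrt\rho\,\|x_0\|_2$. Combining this with (11) and (12), we get $\Gamma_k\geqslant(1-O(\zeta^2))\sqrt\rho\,\|r_k\|_2$ for $k\leqslant K$, that is,
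$$
a_k\leqslant(1+O(\zeta^2))\sqrt{e_k/\rho}.
$$

Lemma 1(a) also gives $\Gamma_K\leqslant\sqrt\rho\,\|r_K\|_2$. Using the first inequality in (12) and the Cauchy-Schwarz inequality,
$$
\frac{\lambda_K}2-O(\zeta^2)\leqslant\ln\frac{\Gamma_0}{\Gamma_K}\leqslant(1+O(\zeta^2))\sum_{k<K}\sqrt{\frac{e_k}\rho}\leqslant(1+O(\zeta^2))\sqrt{\frac{K\lambda_K}\rho}.
$$
We conclude that $K\geqslant(1-O(\zeta^2))\frac\rho4\ln\frac1\delta$. ∎
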